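# Total Variation Coupling of Quantized Blocks for Quasi-associated Data: Exponential Covariance Decay Suffices and No Subexponential Rate Does

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for kernel estimates from quasi-associated data rest on Doob's division of the sample into long blocks and short gaps. Quasi-association controls only products of functions of separate blocks. We show that much more follows from it. Let a stationary Hilbert-valued sequence be quasi-associated, with exponentially decreasing covariance coefficients. After any fixed finite Lipschitz quantization, a block of length $p$ is asymptotically independent, in total variation, of all the data beyond a gap of length $o(p)$. Finite-valued data need no quantization. We deduce a Berbee-type coupling, a Bernoulli shift representation and a justification of block validation. For every subexponential rate of decay, the total variation conclusion can fail. It can also fail for positively associated sequences whose covariances decrease faster than every power. Finally, a finite-valued stationary associated sequence is absolutely regular if its exponential rate of decay exceeds its entropy.

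**Keywords:** Quasi-associated data; coupling; total variation; absolute regularity; entropy; conditional distribution function.

## 1. Introduction

Kernel estimation of a conditional distribution with a functional covariate is well understood for independent and mixing samples; see Ferraty and Vieu (2006). For absolutely regular samples, the lemma of Berbee (1979) replaces separated blocks by independent copies. Any statistic of the blocks can then be studied as in the independent case.

Association, introduced by Esary et al. (1967), offers conditions that are easier to check, because they involve only covariances (Newman, 1984). Bulinski and Suquet (2001) introduced quasi-association, which covers positive and negative association and belongs to the weak dependence framework of Doukhan and Louhichi (1999). Douge (2010) extended it to Hilbert spaces. Daoudi and Mechab (2019) study the asymptotic normality of the kernel conditional distribution estimate in that setting. They assume exponential decay of the covariance coefficients, use blocks of length $p$ with gaps $q=o(p)$, and factorize the characteristic function of the block sums.

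This leaves a basic question: are the blocks themselves close to independent? Small covariances between functions of two blocks do not imply it. The general comparison of strong mixing with total variation loses the square root of the number of values of a block (Bradley, 1983), so it requires gaps proportional to $p$. Without a rate, strong mixing does not imply absolute regularity even for finite alphabets (Smorodinsky, 1971; Burton et al., 1996). The couplings of Dedecker and Prieur (2004) start from a bound on conditional laws, which is what is missing here.

The main contribution of this work is a positive answer, for quantized data, under the dependence hypothesis of Daoudi and Mechab. We also show that no subexponential rate can replace that hypothesis. The property obtained is called *quite weak Bernoulli* by Burton and Steif (1995). We know of no earlier derivation of it from covariance decay for general associated or quasi-associated sequences.

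The proof uses the entropy of the singular values of the matrix $(\sqrt{\mathbb P(u,v)})$, known in quantum information as an entanglement entropy. The idea that such an entropy limits the dependence that can be hidden from product tests is borrowed from Brandão and Horodecki (2015). Their theorem assumes decay of correlations for all quantum observables and does not apply here.

We recall the definition.

**Definition 1.1.** *A sequence $(Z_i)$ in $\mathbb R^d$ is quasi-associated if, for all disjoint finite sets $I,J$ and all bounded Lipschitz functions $f,g$,*

$$|\mathrm{Cov}(f(Z_I),g(Z_J))|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\lambda_{i,j},\qquad \lambda_{i,j}=\sum_{k,l}|\mathrm{Cov}(Z_i^k,Z_j^l)|.$$

*Here $Z_I=(Z_i)_{i\in I}$, and Lipschitz constants refer to the $\ell^1$ norm. A Hilbert-valued sequence is quasi-associated if all its finite coordinate projections, in a fixed orthonormal basis, are.*

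Section 2 presents the model and Section 3 the hypotheses. The results are stated in Section 4 and applied to validation in Section 5. Section 6 contains the remaining proofs, and Section 7 concludes.

## 2. The model

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, take values in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space.

A *Lipschitz quantization* is given by finitely many Lipschitz functions $\pi_s\ge0$ with $\sum_s\pi_s=1$. Given $(Z_i)$, we draw labels $\zeta_i$ independently, with

$$\mathbb P(\zeta_i=s\mid Z)=\pi_s(Z_i).$$

This is randomized rounding, and its resolution may be arbitrarily fine. If $Z_0$ takes finitely many values, we may take $\zeta=Z$.

We compare the block $[1,p]$ with the whole exterior of the two gaps of length $q$,

$$O(p,q)=\{j\le -q\}\cup\{j>p+q\}.$$

## 3. Notations and hypotheses

The letter $C$ denotes positive constants whose values may change. For random elements $U,V$, put

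$$\alpha(U,V)=\sup_{|f|,|g|\le1}|\mathrm{Cov}(f(U),g(V))|,\qquad \beta(U,V)=\sup_B|\mathbb P_{(U,V)}(B)-\mathbb P_U\otimes\mathbb P_V(B)|,$$

and

$$b(p,q)=\beta(\zeta_{[1,p]},\zeta_{O(p,q)}),\qquad \beta_n=\beta(\zeta_{(-\infty,0]},\zeta_{[n,\infty)}).$$

Absolute regularity means $\beta_n\to0$. For infinite families of variables, $\alpha$ and $\beta$ are the suprema of their values over finite subfamilies.

We write $H$ for Shannon entropy and $\mathcal I$ for mutual information. The entropy rate is $h_\zeta=\lim_p H(\zeta_{[1,p]})/p$, and $\kappa$ is the logarithm of the number of labels.

For finite-valued $U,V$, let $s_1,s_2,\dots$ be the nonzero squared singular values of the matrix $(\sqrt{\mathbb P(U=u,V=v)})_{u,v}$. They sum to one. We set

$$\sigma(U,V)=-\sum_i s_i\log s_i .$$

Our hypotheses are the following.

**(H1)** The sequence $(Z_i)$ is strictly stationary and quasi-associated.

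**(H2)** For some $a>0$, the coefficients $\lambda_k=\sum_{|j|\ge k}\lambda_{0,j}$ satisfy $\lambda_k\le Ce^{-ak}$ for $k\ge1$.

**(H3)** The sequence $\zeta$ is a fixed Lipschitz quantization of $Z$.

**Comments on the hypotheses**

Hypotheses (H1) and (H2) form the dependence condition (H6) of Daoudi and Mechab (2019). The rate $a$ may be arbitrarily small, and no density or small ball condition is imposed.

Some quantization is unavoidable. For independent fair bits $\varepsilon_i$, the sequence $\sum_{k\ge0}2^{-k}\varepsilon_{i-k}$ satisfies (H1) and (H2), yet each term almost surely determines all the earlier ones.

## 4. Main results: coupling of the blocks

**Theorem 4.1.** *Under (H1)–(H3), there is a sequence $\sigma_p=o(p)$ such that, for all $p,q\ge1$,*

$$b(p,q)\le C\Big(\sqrt{\sigma_p/q}+e^{-aq/8}\Big).$$

*In particular, there are integers $q_p=o(p)$ with $b(p,q_p)\to0$.*

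**Proof of Theorem 4.1.** The proof rests on four lemmas.

**Lemma 4.1.** *Under (H1)–(H3), $\alpha(\zeta_{[1,p]},\zeta_{O(p,q)})\le Ce^{-aq}$ for all $p,q\ge1$.*

**Lemma 4.2.** *Under (H1)–(H3), the quantity $D(\ell)=H(\zeta_{[1,\ell]}\mid\zeta_{\mathbb Z\setminus[1,\ell]})$ satisfies $D(\ell)/\ell\to h_\zeta$.*

**Lemma 4.3.** *Under (H1)–(H3),*

$$\sigma_p:=\sup\{\sigma(\zeta_{[1,p]},\zeta_J):\ J\subset\mathbb Z\setminus[1,p]\text{ finite}\}=o(p).$$

**Lemma 4.4.** *For all finite-valued $U,V$ and all $t>0$,*

$$\beta(U,V)\le\sqrt{\sigma(U,V)/t}+\tfrac12\sqrt{e^{3t}\alpha(U,V)} .$$

Apply Lemma 4.4 with $t=aq/4$ to $U=\zeta_{[1,p]}$ and $V=\zeta_J$, where $J\subset O(p,q)$ is finite. Lemmas 4.1 and 4.3 give the stated bound, uniformly in $J$. For the last assertion, take $q_p=\lceil\sqrt{p(1+\sigma_p)}\rceil$. ∎

The hypotheses enter only through stationarity and Lemma 4.1. The theorem therefore holds for every finite-valued stationary sequence that satisfies the conclusion of that lemma.

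**Corollary 4.1.** *Assume (H1) and (H2).*

*(i) Under (H3), cut $\zeta$ into blocks of length $p$ separated by gaps of length $q_p$. On an enlarged space there are independent copies of the blocks such that each block differs from its copy with probability at most $b(p,q_p)$.*

*(ii) Let $\mathcal K\subset\mathcal H\times\mathbb R$ be compact and let $\varepsilon>0$. For suitable $q_p=o(p)$, one can couple $(Z_{[1,p]},Z_{O(p,q_p)})$ with an independent pair $(Z^*_{[1,p]},Z^*_{O(p,q_p)})$ having the same two marginals, so that the following holds with probability tending to one. For all the indices $i$ simultaneously, either $\|Z_i-Z_i^*\|\le\varepsilon$ or both points lie outside $\mathcal K$.*

*(iii) The sequence $(Z_i)$ has the law of $(\Phi((\varepsilon_{i+k})_{k\in\mathbb Z}))_i$ for some measurable $\Phi$ and some i.i.d. sequence $(\varepsilon_k)$.*

The next theorem shows that exponential decay is the right condition.

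**Theorem 4.2.** *(a) Let $r_k>0$ be nonincreasing, with $k^{-1}\log r_k\to0$. There is a sequence in $\mathbb R^6$ satisfying (H1), with $\lambda_k=O(r_k)$, and a Lipschitz quantization of it such that*

$$\limsup_{p\to\infty}b(p,p)=1\qquad\text{and}\qquad\beta_n=1\ \text{ for all }n. \tag{1}$$

*(b) For every $\gamma>1$, there is a stationary associated sequence $\zeta$ with values in $\{0,1,2,3\}$ that satisfies (1) and $\mathrm{Cov}(\zeta_0,\zeta_k)=O(e^{-(\log k)^\gamma})$.*

Under positive association, a large enough exponential rate even allows infinite blocks.

**Theorem 4.3.** *Let $\zeta$ be stationary and associated, with values in $\{0,\dots,m-1\}$ and $\mathrm{Cov}(\zeta_0,\zeta_k)\le Ce^{-ak}$. If $a>h_\zeta$, then $\zeta$ is absolutely regular. If $a>\log m$, then $\beta_n\le Ce^{-an}$.*

## 5. Application to the validation of the kernel estimate

Let $T\subset O(p,q)$ be a finite training set of any size. For a semi-metric $d$, a kernel $K$ and a distribution function $G$, the kernel estimate of the conditional distribution function is

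$$\widehat F^x(y)=\frac{\sum_{i\in T}K(d(x,X_i)/h_K)\,G((y-Y_i)/h_G)}{\sum_{i\in T}K(d(x,X_i)/h_K)},\qquad 0/0=0 .$$

Given a probability measure $w$, one selects the bandwidths and the semi-metric by minimizing

$$\frac1p\sum_{i=1}^p\int\big(\mathbf 1_{\{Y_i\le y\}}-\widehat F^{X_i}(y)\big)^2\,w(dy).$$

The selected parameters depend jointly and discontinuously on the two samples, so Definition 1.1 does not apply to them.

Suppose that the data are recorded through (H3), each label standing for a fixed point of $\mathcal H\times\mathbb R$. Under (H1) and (H2), with $q=q_p$, the joint law of the selected parameters and the validation score is within $b(p,q_p)\to0$, in total variation, of their law for an independent validation block. This holds uniformly over all estimators, criteria and families of candidates. It justifies, for one split, the deletion of a short gap in the block validation scheme of Racine (2000).

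By Theorem 4.2(a), no such uniform guarantee holds at any subexponential rate.

## 6. Auxiliary results and proofs

We use the following known results.

**Lemma 6.1** (Douge, 2010). *For Hilbert-valued quasi-associated sequences, the inequality of Definition 1.1 holds for bounded functions that are Lipschitz for the distance $\sum_i\|z_i-z_i'\|$.*

**Lemma 6.2** (Berbee, 1979). *For $U,V$ with values in Polish spaces, there is, on an enlarged space, a copy $U^*$ of $U$ that is independent of $V$ and satisfies $\mathbb P(U\ne U^*)=\beta(U,V)$. For a sequence $(U_j)$, there are independent copies $U_j^*$ with $\mathbb P(U_j\ne U_j^*)\le\beta(U_j,(U_i)_{i<j})$.*

**Lemma 6.3** (Lieb and Ruskai, 1973). *For a positive semidefinite matrix $\rho$ of trace one, let $S(\rho)=-\mathrm{tr}\,\rho\log\rho$. If $\rho$ acts on a tensor product of three finite-dimensional spaces, its partial traces satisfy*

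$$S(\rho_{123})+S(\rho_2)\le S(\rho_{12})+S(\rho_{23}).$$

**Lemma 6.4** (Lindsey's lemma; see Chor and Goldreich, 1988). *For independent uniform $x,y\in\{0,1\}^u$,*

$$|\mathbb E f(x)g(y)(-1)^{\langle x,y\rangle}|\le2^{-u/2}\|f\|_2\|g\|_2 .$$

**Lemma 6.5** (see Ornstein, 1974). *Call a finite-valued stationary sequence very weak Bernoulli if the expected $\bar d$-distance between the law of $n$ consecutive terms and their conditional law given the past tends to zero. Here $\bar d$ is the transport distance for the normalized Hamming metric. This class is closed under $\bar d$-limits. A stationary sequence generated by an increasing family of very weak Bernoulli factors is isomorphic to a Bernoulli shift, possibly of infinite entropy.*

We also use the martingale decomposition of a covariance. Let $F,G$ be bounded functions of independent elements $e_1,e_2,\dots$. Then

$$\mathrm{Cov}(F,G)=\sum_k\mathbb E\,\mathrm{Cov}_{e_k}(F_k,G_k), \tag{2}$$

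where $F_k=\mathbb E[F\mid e_1,\dots,e_k]$ and $\mathrm{Cov}_{e_k}$ integrates $e_k$ only.

### 6.1 Proof of Lemma 4.1

Let $|f|,|g|\le1$ be functions of $\zeta_{[1,p]}$ and of $\zeta_J$, with $J\subset O(p,q)$ finite. Their conditional expectations $\tilde f,\tilde g$ given $Z$ are functions of $Z_{[1,p]}$ and of $Z_J$. They are Lipschitz in each argument, with constant $\sum_s\mathrm{Lip}(\pi_s)$. Conditional independence of the labels and Lemma 6.1 give

$$|\mathrm{Cov}(f,g)|=|\mathrm{Cov}(\tilde f,\tilde g)|\le C\sum_{i=1}^p\sum_{j\in O(p,q)}\lambda_{i,j}\le 2C\sum_{k>q}\lambda_k\le Ce^{-aq}.\qquad∎$$

### 6.2 Proof of Lemma 4.2

By the chain rule, and since conditioning reduces entropy, $D$ is superadditive. So $D(\ell)/\ell$ has a limit $D_\infty$, and $D_\infty\le h_\zeta$.

Choose an integer $A$ with $aA>\kappa$. Put $U=\zeta_{[1,\ell]}$ and $V=\zeta_{O(\ell,A\ell)}$. Then

$$2\beta(U,V)=\sum_u\mathbb E|\mathbb P(U=u\mid V)-\mathbb P(U=u)|\le e^{\kappa\ell}\alpha(U,V)\to0 .$$

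With $U^*$ from Lemma 6.2, Fano's inequality gives

$$\mathcal I(U;V)\le H(U\mid U^*)\le\log2+\kappa\ell\,\beta(U,V)=o(\ell).$$

Apply the chain rule on the interval $(-A\ell,\ell+A\ell]$, revealing first $U$ and then the two gaps:

$$D((2A+1)\ell)\ge H(U\mid V)+2D(A\ell)=H(U)-o(\ell)+2D(A\ell).$$

Dividing by $\ell$ gives $(2A+1)D_\infty\ge h_\zeta+2AD_\infty$, that is, $D_\infty\ge h_\zeta$. ∎

### 6.3 Proof of Lemma 4.3

Put $U=\zeta_{[1,p]}$ and $V=\zeta_J$. For each value $u$ of positive probability, let $\varphi_u$ be the unit vector $(\sqrt{\mathbb P(v\mid u)})_v$. For $T\subset[1,p]$, define

$$\Psi(T)=H(\zeta_T)+\mathbb E\,S\big(\mathbb E[\varphi_U\varphi_U^{\top}\mid\zeta_T]\big).$$

Consider the matrix $\sum_u\mathbb P(u)\,e_ue_u^\top\otimes\varphi_u\varphi_u^\top$, where $e_u=e_{u_1}\otimes\dots\otimes e_{u_p}$ is a product of basis vectors. Tracing out the factors indexed by $[1,p]\setminus T$ leaves a block diagonal matrix of entropy $\Psi(T)$. By Lemma 6.3, $\Psi$ is submodular.

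We have $\Psi([1,p])=H(U)$. We also have $\Psi(\emptyset)=\sigma(U,V)$, because $\mathbb E\varphi_U\varphi_U^\top=M^\top M$ for $M=(\sqrt{\mathbb P(u,v)})$. Thus, for any partition of $[1,p]$ into sets $W_0,\dots,W_m$, submodularity yields

$$H(U)-\sigma(U,V)\ge\sum_{j=0}^m\big(\Psi([1,p])-\Psi(W_j^c)\big)=\sum_{j=0}^m\big(H(\zeta_{W_j}\mid\zeta_{W_j^c})-\chi_j\big). \tag{3}$$

Here complements are taken in $[1,p]$, and

$$\chi_j=\mathbb E\,S\big(\mathbb E[\varphi_U\varphi_U^\top\mid\zeta_{W_j^c}]\big).$$

Fix integers $\ell$ and $R$. Let $W_1,\dots,W_m$ be disjoint intervals of length $\ell$ in $[R+1,p-R]$, with $m=\lfloor(p-2R)/\ell\rfloor$, and let $W_0$ be the remainder. The matrix in $\chi_j$ has rank at most $e^{\kappa|W_j|}$. Hence the term $j=0$ in (3) is at least $-\kappa(2R+\ell)$.

Let $j\ge1$. By stationarity,

$$D(\ell)\le H(\zeta_{W_j}\mid\zeta_{W_j^c},V)\le H(\zeta_{W_j}\mid\zeta_{W_j^c})\le D(\ell)+\epsilon_\ell(R), \tag{4}$$

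where

$$\epsilon_\ell(R)=H(\zeta_{[1,\ell]}\mid\zeta_{[1-R,\ell+R]\setminus[1,\ell]})-D(\ell).$$

Martingale convergence shows that $\epsilon_\ell(R)\to0$ as $R\to\infty$.

Fix a value $w$ of $\zeta_{W_j^c}$. Let $\rho_w=\mathbb E[\varphi_U\varphi_U^\top\mid w]$, let $1-t_w$ be its largest eigenvalue, and let $\bar\varphi_w=(\sqrt{\mathbb P(v\mid w)})_v$. For $u$ extending $w$, Jensen's inequality gives

$$\langle\varphi_u,\bar\varphi_w\rangle^2\ge e^{-k_u}\ge1-k_u,\qquad k_u=\sum_v\mathbb P(v\mid u)\log\frac{\mathbb P(v\mid u)}{\mathbb P(v\mid w)} .$$

Testing $\rho_w$ on $\bar\varphi_w$ gives $t_w\le\mathbb E[k_U\mid w]$. Averaging over $w$ and using (4),

$$\mathbb E\,t_w\le\mathcal I(\zeta_{W_j};V\mid\zeta_{W_j^c})\le\epsilon_\ell(R).$$

Since $\rho_w$ has rank at most $e^{\kappa\ell}$, we have $S(\rho_w)\le\log2+\kappa\ell\,t_w$. Therefore $\chi_j\le\log2+\kappa\ell\,\epsilon_\ell(R)$.

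None of these bounds depends on $J$. Inserting them in (3), we obtain

$$\limsup_{p\to\infty}\frac{\sigma_p}p\le h_\zeta-\frac{D(\ell)}\ell+\frac{\log2}\ell+\kappa\,\epsilon_\ell(R).$$

Let $R\to\infty$, then let $\ell\to\infty$, and apply Lemma 4.2. ∎

### 6.4 Proof of Lemma 4.4

Let $\mathbb E_\otimes$ denote expectation under $\mathbb P_U\otimes\mathbb P_V$. Let $\psi\ge0$ be the square root of the density of $\mathbb P_{(U,V)}$ with respect to this product law. Its singular value decomposition is

$$\psi(u,v)=\sum_i\sqrt{s_i}\,f_i(u)g_i(v),$$

with $(f_i)$ orthonormal in $L^2(\mathbb P_U)$ and $(g_i)$ orthonormal in $L^2(\mathbb P_V)$. Integrating $\psi^2$ in $v$ gives $\sum_is_if_i(u)^2=1$. Hence $|f_i|\le s_i^{-1/2}$, and likewise $|g_i|\le s_i^{-1/2}$.

Let $\psi_0$ be the sum of the terms with $s_i\ge e^{-t}$, and put

$$\eta=\mathbb E_\otimes(\psi-\psi_0)^2=\sum_{s_i<e^{-t}}s_i\le\sigma(U,V)/t .$$

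The function $\psi_0$ has at most $e^t$ terms, each bounded by $e^{t/2}$. So $\psi_0^2$ is a sum of at most $e^{2t}$ products $f(u)g(v)$ with $\|f\|_\infty\|g\|_\infty\le e^t$. It follows that

$$\mathbb E_\otimes\psi^2\psi_0^2=\mathbb E\,\psi_0(U,V)^2\le\mathbb E_\otimes\psi_0^2+e^{3t}\alpha(U,V)=1-\eta+e^{3t}\alpha(U,V).$$

Since $\mathbb E_\otimes\psi\psi_0=1-\eta$, we get

$$\mathbb E_\otimes(\psi\psi_0-1)^2\le\eta+e^{3t}\alpha(U,V).$$

By the Cauchy–Schwarz inequality, $\mathbb E_\otimes|\psi^2-\psi\psi_0|\le\sqrt\eta$. Therefore

$$2\beta(U,V)=\mathbb E_\otimes|\psi^2-1|\le2\sqrt\eta+\sqrt{e^{3t}\alpha(U,V)}.\qquad∎$$

### 6.5 Proof of Corollary 4.1

Part (i) follows from Lemma 6.2.

For (ii), take a finite $\varepsilon/4$-net $(z_s)_{s\ge1}$ of $\mathcal K$. Put $g_s(z)=(1-2\|z-z_s\|/\varepsilon)^+$ and $g_0=(\frac12-\sum_{s\ge1}g_s)^+$, and normalize these functions to obtain $(\pi_s)_{s\ge0}$. Two points with the same label are either within $\varepsilon$ of each other or both outside $\mathcal K$. Couple the labels under the joint and product laws maximally, using Theorem 4.1. Then draw the observations in each system from their conditional law given the labels.

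For (iii), Theorem 4.1 shows that every Lipschitz quantization is very weak Bernoulli: discard the first $q_p$ terms after the past, and couple the next $p$.

Given a finite Borel partition of $\mathcal H\times\mathbb R$, choose compact subsets of its cells with total probability above $1-\varepsilon$. Choose $\pi_s$ equal to one on the $s$-th of these subsets. The resulting quantization is within $\bar d$-distance $\varepsilon$ of the partition process. That process is therefore very weak Bernoulli. Apply Lemma 6.5 to an increasing sequence of partitions that generates the Borel sets. ∎

### 6.6 Proof of Theorem 4.2(a)

Replace $r_k$ by $r_k/k^2$. The new sequence is summable, and it suffices to obtain $\lambda_{0,k}=O(r_k)$ for it.

**Construction.** Let $\omega,\omega'$ be independent sequences of independent fair bits. A site $y$ has *type* $k$ if $(\omega_y,\dots,\omega_{y+k})=(0,\dots,0,1)$.

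For each $j\ge1$, choose $C_j\ge1$ and $0<c_j\le1/4$ such that, for $k=2j-1$ and $k=2j$, an interval of length $\ell$ contains no site of type $k$ with probability at most $C_je^{-c_j\ell}$. Since $r$ is subexponential, we can choose $\varepsilon_j>0$ with

$$\varepsilon_j\le2^{-j}c_j,\qquad \varepsilon_je^{-c_jd/4}\le2^{-j}r_d\quad(d\ge1). \tag{5}$$

At scale $j$, take a power of two $\theta\le1/4$ with $4C_j\theta\le\varepsilon_j^2$. For an integer $N$, put

$$R=\theta2^N,\qquad u=R/4^{j+1},\qquad p=j2^N .$$

We take $N$ so large that the following conditions hold.

- The number $u$ is an integer, and $2j<N\le R$.
- We have $2C_j(\theta+N2^{-N}e^{N/4})\le\varepsilon_j^2$.
- We have $R2^{-u/2}\le r_{3p}$. This is possible because $p/u$ does not depend on $N$.
- For each of the two types, an interval of length $R$ contains fewer than $u$ sites of that type with probability at most $j^{-2}$. This is possible by the law of large numbers, since the mean is at least $2u$.

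Call $t$ a *marker* of scale $j$ if $(\omega'_t,\dots,\omega'_{t+N-1})=(1,\dots,1,0)$. Call it *active* if there is no marker of that scale in $(t,t+R)$. Active markers of one scale are at least $R$ apart.

For an active marker $t$, let $A$ be the set of sites of type $2j-1$ in the window $[t,t+R)$. Let $B$ be the set of sites of type $2j$ in the window $[t+2p,t+2p+R)$. If both sets have at least $u$ elements, list them increasingly as $a_1,a_2,\dots$ and $b_1,b_2,\dots$, and form the *relation*

$$\chi:=(-1)^{\sum_{y\in A\cup B}\xi_y+\sum_{i\le u}\eta_{a_i}\eta_{b_i}}=1 \tag{6}$$

between further bits $\xi_y,\eta_y$. We call $A$ and $B$ its sides and $A\cup B$ its support. The supports of all relations, at all scales, are disjoint. A relation is determined by $\omega,\omega'$ on its *zone*, which consists of its two windows, each extended by $N$ sites to the right.

Given $\omega,\omega'$, let the bits $(\xi_y,\eta_y)$ be uniform subject to the relations, independently on different supports and on the remaining sites. On a support, their density relative to the uniform law is $1+\chi$. Their law on any proper subset of the support is uniform. The sequence $\zeta=(\omega,\omega',\xi,\eta)$ is stationary.

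**Covariance inequality.** We claim that, for disjoint finite $I,J$ and 1-Lipschitz $f,g$,

$$|\mathrm{Cov}(f(\zeta_I),g(\zeta_J))|\le C_0\sum_{i\in I}\sum_{i'\in J}r_{|i-i'|}. \tag{7}$$

First condition on $\omega,\omega'$ and apply (2). Only a relation whose support lies in $I\cup J$ and meets both sets can contribute. Its contribution is an average of terms $\mathbb E_{\rm unif}[f'g'\chi]$, where $f'$ and $g'$ are 1-Lipschitz functions of its bits in $I$ and in $J$ respectively. There are two cases.

If one side meets both $I$ and $J$, it has consecutive sites $i\in I$ and $i'\in J$. Averaging over $\xi_i$ and $\xi_{i'}$ bounds the contribution by $1$. Summing over the possible markers, two given sites are consecutive on a side at scale $j$ with probability at most $2\varepsilon_j^2e^{-c_j|i-i'|}$. By (5), the sum over $j$ is at most $Cr_{|i-i'|}$.

Otherwise one side lies in $I$ and the other in $J$. We may center $f'$ and $g'$, whose variances are at most $R$. Lemma 6.4 then bounds the contribution by $R2^{-u/2}\le r_{3p}\le r_{b_1-a_1}$. Each pair of sites serves as $(a_1,b_1)$ for at most one relation.

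Thus the expected conditional covariance satisfies (7). It remains to treat $F=\mathbb E[f\mid\omega,\omega']$ and $G=\mathbb E[g\mid\omega,\omega']$.

Let $\Delta_xF$ be the change in $F$ when a given one of the bits $\omega_x,\omega'_x$ is flipped. Adding or removing a relation changes the mean of $f$ by at most $1$, since one bit can repair (6). It changes nothing unless the support lies in $I$. The flip affects only relations whose zone contains $x$, and each of the two configurations has at most four of these per scale.

Put $d=\mathrm{dist}(x,I)$. If such a relation is supported in $I$, it has no site in $(x-d,x+d)$. Both its sides are nonempty, so this interval cannot cover a window. If $x$ lies in a window, that window therefore contains an interval of length $d$ without the relevant type. If $x$ lies in an extension, the same holds with length $(d-N)^+$. Summing over markers, the probability of such a relation at scale $j$ is at most

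$$2^{-N}\big(2R+2Ne^{N/4}\big)C_je^{-c_jd}\le\varepsilon_j^2e^{-c_jd}.$$

Hence

$$\|\Delta_xF\|_2\le\sum_{i\in I}w(x-i),\qquad w(d)=\mathbf 1_{\{d=0\}}+8\sum_j\varepsilon_je^{-c_j|d|/2},$$

and similarly for $G$. By (5), $w$ is summable and

$$(w*w)(d)\le2\|w\|_1\,w(\lceil d/2\rceil)\le Cr_d\qquad(d\ge1).$$

By (2), $|\mathrm{Cov}(F,G)|$ is at most the sum of $\|\Delta_xF\|_2\|\Delta_xG\|_2$ over all the bits. This proves (7).

**Quasi-association.** Independently of $\zeta$, take a centered stationary Gaussian sequence $(\Gamma_i)$ in $\mathbb R^2$ with

$$\mathrm{Cov}(\Gamma_i,\Gamma_{i'})=C_0\,r_{|i-i'|}\,Q\quad(i\ne i'),\qquad Q=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

It exists if $\mathrm{Var}(\Gamma_0)$ is a large multiple of the identity. Put $Z=(\zeta,\Gamma)$.

We have $|v^\top Qv'|\le2$ whenever $\|v\|_\infty,\|v'\|_\infty\le1$. The Gaussian interpolation formula therefore bounds the covariance of 1-Lipschitz functions of $\Gamma_I$ and $\Gamma_J$ by $2C_0\sum\sum r_{|i-i'|}$. Conditioning on $\Gamma$ and using (7), we obtain the bound $3C_0\sum\sum r_{|i-i'|}$ for 1-Lipschitz functions of $Z_I$ and $Z_J$.

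On the other hand, the four entries of $Q$, together with (7) applied to single coordinates, give

$$4C_0r_{|i-i'|}\le\lambda_{i,i'}\le20C_0r_{|i-i'|}.$$

So $Z$ is quasi-associated with the required decay, and $\zeta$ is a Lipschitz quantization of it.

**Failure of the coupling.** Fix a scale $j$. Call $t\in[1,p-R-N]$ a *candidate* if it is active and $|A|,|B|\ge u$. Activity and $A$ are read from $\zeta_{[1,p]}$, and $B$ is read from $\zeta_{(2p,\infty)}$.

Under the joint law of these two families, every candidate satisfies (6). Under the product law, the candidates satisfy (6) independently, each with probability $1/2$. Indeed, every relation with a site of type $2j-1$ in $[1,p]$ has its other side outside $[1,p]$, so the bits $\xi$ at these sites are unconstrained within the block.

Two markers cannot overlap, so a given site is active with probability between $2^{-N}(1-\theta)$ and $2^{-N}$. The number of active markers in $[1,p-R-N]$ thus has mean between $j/4$ and $j$. Its variance is at most $2j$, since the activity events are exclusive at distances below $R$ and independent at distances at least $R+N$. With probability at least $1-2/j$, all these markers are candidates.

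The number of candidates therefore tends to infinity in probability. Hence $\beta(\zeta_{[1,p]},\zeta_{(2p,\infty)})\to1$ as $j\to\infty$, which gives (1). ∎

### 6.7 Proof of Theorem 4.2(b)

**An associated pair.** Let $\mathcal M=\{0,1\}^{u+1}$ and $P=\{\bot,\top,o\}\cup\mathcal M$. Order $P$ so that $\bot$ is least, $\top$ is greatest, and the other elements are mutually incomparable. Let $0<\tau\le1/20$ and $\delta=2^{-u/2}\le\tau^6$.

Let $\nu$ give mass $\tau$ to each of $\bot$ and $\top$, total mass $\tau^3$ uniformly to $\mathcal M$, and the remaining mass to $o$. On $\mathcal M^2$, put

$$\chi(x,y)=(-1)^{x_0+y_0+\sum_{i=1}^ux_iy_i}.$$

Define

$$\mu=\nu\otimes\nu+E+\delta\Delta .$$

Here $E$ is the signed measure $\chi\cdot(\nu\otimes\nu)$ restricted to $\mathcal M^2$. The signed measure $\Delta$ has mass $1$ at $(\top,\top)$ and $(\bot,\bot)$, and mass $-1$ at $(\top,\bot)$ and $(\bot,\top)$.

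Then $\mu$ is a probability measure with both marginals equal to $\nu$, and $\mu(\chi=-1)=0$. By Lemma 6.4,

$$\Big|\int f(x)g(y)\,dE\Big|\le\delta\|f\|_\infty\|g\|_\infty. \tag{8}$$

We show that $\mu$ is associated on $P^2$. For increasing $f,g$ on $P$, write $\mathrm{Cov}_\nu(f,g)$ as a sum over unordered pairs of points. Comparable pairs contribute nonnegatively, and incomparable pairs have total weight at most $\tau^3$. Keeping the pair $\{\bot,\top\}$, we get

$$\mathrm{Cov}_\nu(f,g)\ge\tfrac12\tau^2\,(f(\top)-f(\bot))(g(\top)-g(\bot)). \tag{9}$$

Let $U,V$ be nonempty proper increasing subsets of $P^2$. Put

$$A_U=\nu\{y:(\top,y)\in U,\ (\bot,y)\notin U\},\qquad B_U=\nu\{x:(x,\top)\in U,\ (x,\bot)\notin U\}.$$

Conditioning on either coordinate and using (9),

$$\mathrm{Cov}_{\nu\otimes\nu}(\mathbf 1_U,\mathbf 1_V)\ge\tfrac12\tau^2\max(A_UA_V,B_UB_V). \tag{10}$$

The measures $\mu$ and $\nu\otimes\nu$ differ by at most $3\tau^6$ on each set. So, if the maximum in (10) is at least $\tau^2$, the covariance under $\mu$ is at least $\tau^4/2-9\tau^6>0$.

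Suppose now that the maximum is smaller. Exchanging $U$ and $V$ if necessary, we have $A_V<\tau$. Testing $y=\top$ and $y=\bot$ shows that $(\bot,\top)\in V$ and $(\top,\bot)\notin V$. Hence $B_V=1$, and so $B_U<\tau$. In the same way, $(\top,\bot)\in U$, $(\bot,\top)\notin U$ and $A_U=1$. Consequently

$$\Delta(U)=\Delta(V)=0,\qquad\Delta(U\cap V)=1 .$$

The set $U$ differs from $\{(x,y):(x,\bot)\in U\}$ by a set of $|E|$-measure at most $\tau^3B_U$. Likewise, $V$ differs from $\{(x,y):(\bot,y)\in V\}$ by a set of $|E|$-measure at most $\tau^3A_V$. Since $E$ has zero marginals, this and (8) give

$$|E(U)|+|E(V)|\le\tau^3(A_V+B_U),\qquad |E(U\cap V)|\le\delta+\tau^3(A_V+B_U).$$

Together with (10), these bounds yield

$$\mathrm{Cov}_\mu(\mathbf 1_U,\mathbf 1_V)\ge\big(\tfrac14\tau^2-2\tau^3\big)(A_V+B_U)+\delta-\delta\ge0 .$$

Thus $\mu$ is associated.

**The sequence.** Put $r(d)=e^{-(\log d)^\gamma}$. At stage $k$, take a large integer $m=m_k$, and set

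$$u=m-4,\qquad\tau_k=r(m)^2,\qquad\delta_k=2^{-u/2},\qquad p=p_k=\lceil m^2\tau_k^{-6}\rceil .$$

We have $m\,r(m)\to0$ and $(\log3p)^\gamma=o(m)$ as $m\to\infty$. So we can let $m_k$ increase so fast that the conditions on $\tau$ and $\delta$ hold and

$$54m_k\tau_k\le2^{-k}r(m_k),\qquad18m_k\delta_k\le2^{-k}r(3p_k),\qquad p_k\sum_{l>k}m_l\tau_l\to0. \tag{11}$$

Take independent pairs $(x_{k,s},y_{k,s})$, $k\ge1$, $s\in\mathbb Z$, with the law $\mu$ of stage $k$. Start from the zero sequence. At stage $k$, the element $x_{k,s}$ acts on $[s,s+m)$, and $y_{k,s}$ acts on $[s+2p,s+2p+m)$, as follows.

- The state $o$ leaves the interval unchanged.
- The states $\bot$ and $\top$ overwrite it with zeros and with threes, respectively.
- A state $z\in\mathcal M$ overwrites it with the word $(0,t,z_0+1,\dots,z_u+1,0)$. The tag $t$ is $1$ for $x_{k,s}$ and $2$ for $y_{k,s}$.

Within a stage, the operations are ordered by left endpoint, with $x$ before $y$ in case of a tie. Since $\sum m_k\tau_k<\infty$, each site is almost surely overwritten finitely often. Let $\zeta$ be the limit, which is stationary.

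Each operation is nondecreasing both in its state and in the current sequence. Association is preserved by independent products, increasing maps and limits. Hence $\zeta$ is associated.

**Covariances.** Apply (2) to $\mathrm{Cov}(\zeta_0,\zeta_d)$, with $d\ge1$. A pair contributes only if its two intervals cover both sites.

If one interval covers both sites, then $d<m_k$. There are at most $2m_k$ such pairs at stage $k$, and each contributes at most $9\,\nu(P\setminus\{o\})\le27\tau_k$.

If the sites lie in different intervals, then $d\le3p_k$. There are at most $m_k$ such pairs, and each contributes at most $18\delta_k$, by (8) and the definition of $\mu$.

Therefore (11) gives $\mathrm{Cov}(\zeta_0,\zeta_d)\le2r(d)$.

**Failure of the coupling.** After stage $k$, two adjacent symbols from $\{1,2\}$ were last written by the same operation, because every word begins and ends with $0$ or $3$. A run of $m-2$ such symbols is therefore the intact interior of a word of stage $k$.

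Let $\mathcal B$ be the event that, for some $s\in[1,p-m+1]$, such runs display a state $x$ with tag $1$ at $s$ and a state $y$ with tag $2$ at $s+2p$, with $\chi(x,y)=-1$. This event depends only on $\zeta_{[1,p]}$ and $\zeta_{(2p,3p]}$. By (11), later stages touch $[1,3p]$ with probability $o(1)$. Since $\mu(\chi=-1)=0$, the probability of $\mathcal B$ under the joint law tends to zero.

Under the product law, the two families come from independent copies of the construction. For each multiple $s$ of $2m$ in $[1,p-m+1]$, consider the event that both words are written, that no other word of stage $k$ meets them, and that $\chi=-1$. These events involve disjoint sets of pairs, so they are independent. Each has probability at least $\tau_k^6/8$. Since $p_k\tau_k^6/m_k\to\infty$, the probability of $\mathcal B$ under the product law tends to one. This proves (1). ∎

### 6.8 Proof of Theorem 4.3

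Fix $N$, and put

$$U=(\zeta_0,\zeta_{-1},\dots,\zeta_{-N}),\qquad V=\zeta_{[n,n+N]},\qquad\Sigma=\sum_{j=0}^N\zeta_{n+j}.$$

Let $\mathcal T$ be a set of values $u=(u_0,\dots,u_N)$ of $U$. Let $t_i$ be the number of distinct initial segments $(u_0,\dots,u_i)$ of elements of $\mathcal T$.

Order all the values lexicographically, with the *most distant* coordinate most significant. Let $\rho(u)$ be the number of elements of $\mathcal T$ that do not exceed $u$. Then $\rho$ is coordinatewise nondecreasing and is injective on $\mathcal T$. Changing $u_i$ changes $\rho$ by at most $t_i$, since the elements passed over agree beyond position $i$. Hence $\sum_it_iu_i-\rho(u)$ is nondecreasing.

Let $F(u,v)\in[0,1]$. By telescoping along $\mathcal T$, there are functions $g_s$ with $|g_s|\le1$ such that

$$F'(u,v)=\sum_{s=1}^{|\mathcal T|}\mathbf 1_{\{\rho(u)\ge s\}}\,g_s(v)$$

takes values in $[0,1]$ and equals $F(u,v)$ for $u\in\mathcal T$. The functions $2\Sigma\pm g_s$ are nondecreasing, so association gives

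$$\sum_s|\mathrm{Cov}(\mathbf 1_{\{\rho(U)\ge s\}},g_s(V))|\le2\,\mathrm{Cov}(\rho(U),\Sigma)\le2\sum_it_i\,\mathrm{Cov}(\zeta_{-i},\Sigma).$$

It follows that, uniformly in $N$,

$$\beta(U,V)\le2\,\mathbb P(U\notin\mathcal T)+Ce^{-an}\sum_it_ie^{-ai}. \tag{12}$$

If $a>\log m$, let $\mathcal T$ contain all the values. Then $t_i=m^{i+1}$, and $\beta_n\le Ce^{-an}$.

If $a>h_\zeta$, choose $h'\in(h_\zeta,a)$ and $\varepsilon>0$. Let $\mathcal T$ consist of the values whose initial segments $(u_0,\dots,u_i)$ all have probability at least $\varepsilon e^{-h'i}$. Then $t_i\le\varepsilon^{-1}e^{h'i}$.

Associated sequences are quasi-associated, so $\zeta$ is ergodic by Lemma 4.1. The Shannon–McMillan–Breiman theorem, applied to the reversed sequence, shows that $\sup_N\mathbb P(U\notin\mathcal T)\to0$ as $\varepsilon\to0$. In (12), take the supremum over $N$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

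## 7. Conclusion

For stationary quasi-associated data, exponential decay of the covariance coefficients makes each quantized Doob block asymptotically independent, in total variation, of all the quantized data beyond a negligible gap. No subexponential rate guarantees this. Even under positive association, no polynomial rate does.

Three questions are not settled here. Theorem 4.1 gives no rate for $\sigma_p/p$, so it controls the proportion of blocks that fail to couple, and not the probability that all of them couple. For associated sequences, the rates between those of Theorem 4.2(b) and the exponential ones are not covered. We also do not know whether Theorem 4.3 remains true when $0<a\le h_\zeta$.
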